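# Probabilistic guarantees for budgeted robust optimization with information discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bertsimas–Sim probability bound justifies budgeted uncertainty for a solution that is fixed in advance. We determine what remains of it when items are queried before the solution is chosen. We assume non-negative deviations and independent symmetric perturbations in $[-1,1]$. Consider problems with $q$ queries, $r$ uncertain rows and solutions of at most $p$ items, where $p\ge r$. Let $\varepsilon\le 1/8$ and $L=2^r\ln(1/\varepsilon)$. We prove that the smallest budget for which the robust value can always be attained with probability $1-\varepsilon$ is, within a factor $O(r^3)$,
$$\min\{p,\sqrt{p\ln(1/\varepsilon)}\}+\min\{q,\sqrt{Lq},L\sqrt p\}.$$
For fixed $r$, a budget of order $\sqrt p\,\ln(1/\varepsilon)$ therefore suffices for any number of queries. The upper bound is attained by a distribution-free rule that solves one static robust problem. We also treat arbitrary finite trees of decisions and adaptive queries. With one uncertain row, some policy satisfies the original Bertsimas–Sim bound. With several rows, we obtain exponential bounds when the mean absolute values of the perturbations are bounded away from zero.

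## 1 Introduction

Budgeted uncertainty owes its success to two properties. It keeps combinatorial problems tractable when few rows are uncertain [1, 4], and a small budget gives a strong probabilistic guarantee [5]. For an integer $\Gamma\ge0$, let
$$\Delta^\Gamma=\Big\{\delta\in\{0,1\}^n \;\Big|\; \sum_{j\in[n]}\delta_j\le\Gamma\Big\}.$$
Suppose that a fixed solution satisfies a constraint with $N$ uncertain coefficients for every $\delta\in\Delta^\Gamma$. Bertsimas and Sim [5] proved that it violates the constraint with probability at most $\exp(-\Gamma^2/(2N))$ in the following model, which we adopt throughout.

**Assumption 1.** All deviations are non-negative. The true coefficients are obtained by replacing $\delta$ with a random vector $\xi$ whose components are independent and symmetrically distributed in $[-1,1]$.

Only the selected items need to be counted in $N$ [17]. For solutions of at most $p$ items, a budget of $\sqrt{2p\ln(1/\varepsilon)}$ thus gives a violation probability of at most $\varepsilon$.

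In decision-dependent information discovery (DDID), introduced by Vayanos, Georghiou and Yu [18], a set $I$ of items is queried before a solution is chosen from $\mathcal X\subseteq\{0,1\}^n$. We use the formulation of Chen, Goerigk and Poss [8]. With $\Delta^\Gamma(I,\gamma)=\{\delta\in\Delta^\Gamma\mid\delta_j=\gamma_j\ \forall j\in I\}$, the value of a query set is
$$
z(I)=\max_{\gamma\in\Delta^\Gamma}\min_{x\in\mathcal X}\Big\{\max_{\delta\in\Delta^\Gamma(I,\gamma)}\sum_{j}(\bar c_j+\delta_j\hat c_j)x_j\;\Big|\;\sum_{j}(\bar a_{ij}+\delta_j\hat a_{ij})x_j\le b_i\ \ \forall i\in[m],\ \forall\delta\in\Delta^\Gamma(I,\gamma)\Big\}.
$$
One minimizes $z(I)$ over the admissible query sets. The case $I=\emptyset$ is the *static* robust problem.

The papers [7, 8] examine whether the first property, tractability, survives information discovery. We examine the second. The solutions found in [8] give reason to doubt it, because they use observed deviations to conclude that unobserved items are safe.

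Consider their selection problem with constraint uncertainty. Select one of $q+1$ items with costs $c_j=j$, subject to $\sum_j\delta_jx_j\le0$, where $1\le\Gamma\le q$. The query set $I=\{2,\dots,q+1\}$ is optimal and has value $\Gamma+1$. After seeing $\Gamma$ deviations, the decision maker regards the budget as spent and selects item 1. Now let the $\xi_j$ be uniform signs and let $q$ grow. With probability tending to one, more than $\Gamma$ deviations are observed, a case in which the robust policy is undefined. If the budget is again regarded as spent, item 1 is selected, and it violates the constraint with probability $1/2$, however large $\Gamma$ is.

We therefore ask whether the robust *value* can still be attained by some other rule. A rule that chooses $x$ from $(\xi_j)_{j\in I}$ *fails* if $x$ violates a constraint or costs more than $z(I)$. A *row* is the objective or a constraint, and it is *uncertain* if one of its deviations is non-zero.

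Consider all instances with at most $r$ uncertain rows and at most $p$ items per solution, and all query sets with $|I|\le q$ and $z(I)<\infty$. Call $\Gamma$ *$\varepsilon$-safe* if, for each of these and each distribution satisfying Assumption 1, some rule fails with probability at most $\varepsilon$. Let $\Gamma^*$ be the smallest $\varepsilon$-safe budget.

**Theorem 1.** *Let $p\ge r\ge1$, $q\ge0$ and $0<\varepsilon\le1/8$. Put $L=2^r\ln(1/\varepsilon)$ and*
$$T_1=\min\{p,\sqrt{p\ln(1/\varepsilon)}\},\qquad T_2=\min\{q,\sqrt{Lq},L\sqrt p\}.$$
*Then*
$$\frac{T_1+T_2}{70\,r^3}\ \le\ \Gamma^*\ \le\ 134\,r^3\,(T_1+T_2).$$
*The upper bound is attained by a rule that does not depend on the distribution and solves one static robust problem.*

The term $T_1$ is the classical budget, and $T_2$ is the additional budget that queries require. For fixed $r$, this addition stops growing with $q$ at order $\sqrt p\ln(1/\varepsilon)$. This holds even though about $q/2$ positive perturbations may be observed.

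The number of rows matters much more than in the static problem, where a union bound loses only a logarithm. With $r=\lceil\log_2q\rceil\le p$ rows, a budget of order $q/\log^3q$ is already necessary.

**Contributions and structure of the paper.** We prove the upper bounds in a model where decisions and queries alternate arbitrarily. Section 2 treats one uncertain row, which covers both problems of [8]. We show that some policy fails with probability at most $\exp(-(\Gamma+1)^2/(2N))$, where $N$ bounds the number of items queried or used in one run.

Section 3 treats several rows and gives a bound independent of $N$, assuming a lower bound on $\mathbb E|\xi_j|$. For one round of queries, we then remove this assumption and give the explicit rule. Section 4 proves the lower bounds and completes the proof of Theorem 1, which also holds for the continuous budget set. Section 5 concludes.

**Additional references.** Exact algorithms for DDID are given in [15, 16]. The closest probabilistic results are those of [5, 17] and their extension by Bertsimas, den Hertog and Pauphilet [3] to convex uncertainty sets and constraints that are concave in the uncertainty. Bounds of this kind also apply to affine decision rules [9]. They do not directly cover a discrete uncertainty set combined with unrestricted discrete recourse. Sampling methods [13] give multistage guarantees of another type, for a problem built from sampled scenarios.

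Our proofs borrow several ideas. When there is one row and all items are observed before a single decision, Theorem 2 can be derived from Katona's intersection theorem [11]. Averaging two nearly opposite sign vectors is the partial colouring device of Beck [2]. The step-by-step entropy coupling is due to Marton [14].

Section 3 uses a logarithmic potential and attacks the items of large multiplicative influence. This idea comes from Etesami, Mahloujifar and Mahmoody [10], in a line of work going back to [12]. Their adversary reacts to the realized values. Ours must attack a deterministic set, so that the final inequalities do not depend on the realization.

**Further notation.** We write $[n]=\{1,\dots,n\}$ and $[a]^+=\max\{a,0\}$. The law of $\xi_j$ is $\mu_j$, and $\mathrm{TV}(\nu,\mu)=\sup_A|\nu(A)-\mu(A)|$. We use three standard facts, see [6].

- *Maximal coupling.* Variables with laws $\nu$ and $\mu$ can be drawn jointly so that they differ with probability $\mathrm{TV}(\nu,\mu)$. The construction is explicit in the densities, hence measurable in any parameter.
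- *Pinsker's inequality.* If $\nu$ has density $\rho$ with respect to $\mu$, written $\nu=\rho\mu$, then $D(\rho)=\int\rho\ln\rho\,d\mu\ge0$ and $\mathrm{TV}(\nu,\mu)\le\sqrt{D(\rho)/2}$.
- *Harris' inequality.* Non-increasing $[0,1]$-valued functions $g_i$ of independent real variables satisfy $\mathbb E\prod_ig_i\ge\prod_i\mathbb Eg_i$.

Given $I$ with $z(I)<\infty$, we write the objective as row $0$, with $\bar a_{0j}=\bar c_j$, $\hat a_{0j}=\hat c_j$ and $b_0=z(I)$. Let $\mathcal X'$ contain the solutions satisfying all rows that are not uncertain. By the definition of $z(I)$,
$$\text{for each }\gamma\in\Delta^\Gamma,\text{ some }x\in\mathcal X'\text{ satisfies all uncertain rows at every }\delta\in\Delta^\Gamma(I,\gamma).\tag{1}$$

## 2 A single uncertain row

We introduce the multistage model in Section 2.1 and prove the bound for one row in Section 2.2.

### 2.1 Additional definitions and basic properties

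A *process* is a finite rooted tree with three kinds of nodes.

- A *query node* reveals the value of an item $j$ and has one child.
- At a *decision node*, the decision maker chooses a child.
- A *leaf* carries its own $r$ inequalities $(w^i)^\top t\le s^i$, $i\in[r]$, with $w^i\in\mathbb R^n_+$. Trivial inequalities are allowed.

No item is queried twice on a path from the root. Every item with a non-zero coefficient at a leaf is queried on the path to that leaf. This is no restriction, since unobserved items can be queried after the last decision. Let $N\ge1$ bound the number of query nodes on a path, and let $p\ge1$ bound the number of non-zero coefficients in an inequality.

A *policy* chooses a child at each decision node, as a Borel function of the values revealed so far. It *succeeds* at $t\in[-1,1]^n$ if $t$ satisfies the inequalities of the leaf reached, and it fails otherwise. The process is *$\Gamma$-robust* if some policy succeeds at every $\delta\in\Delta^\Gamma$. We call such a policy robust.

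For a node $u$ and values $h$ of the items queried strictly above $u$, define $v_u(h)$ recursively.

- At a leaf, $v_u(h)=1$ if some inequality is violated, and $v_u(h)=0$ otherwise.
- At a decision node, $v_u(h)$ is the minimum of $v_{u'}(h)$ over the children $u'$.
- At a query node with item $j$ and child $u'$, $v_u(h)=\int v_{u'}(h,t)\,\mu_j(dt)$.

The *risk* $\omega$ of the process is the value at the root.

**Observation 1.** *Each $v_u$ is Borel, non-decreasing and $[0,1]$-valued. The risk is the smallest failure probability of a policy at $\xi$. If the process is $\Gamma$-robust and $\Gamma\ge N$, then $\omega=0$.*

*Proof.* The first two claims follow by backward induction, using $w^i\ge0$ and independence. For the third, answer $1$ to every query of a robust policy. This uses at most $N\le\Gamma$ deviations, so the inequalities of the leaf reached hold at the all-ones vector. They therefore hold on all of $[-1,1]^n$, and the policy that always goes to this leaf never fails. ∎

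At a query node with $v_u(h)>0$, the function
$$\rho_h(t)=v_{u'}(h,t)/v_u(h)\tag{2}$$
is a non-decreasing probability density with respect to $\mu_j$. Revealing the value $t$ increases $\ln v$ by $\ln\rho_h(t)$.

### 2.2 The Bertsimas–Sim bound for adaptive decisions

**Theorem 2.** *A $\Gamma$-robust process with $r=1$ has risk*
$$\omega\le\exp\Big(-\frac{(\Gamma+1)^2}{2N}\Big).$$

*Proof.* Assume $\omega>0$ and fix a robust policy. We walk from the root to a leaf while building two random vectors $\zeta,\zeta'$ and a binary vector $\delta$. At a decision node, we follow the robust policy applied to $\delta$.

At a query node $u$ with item $j$, let $\rho$ and $\rho'$ be the densities (2) for the current histories $\zeta$ and $\zeta'$. Draw $\zeta_j$ from $\rho\mu_j$ and $\zeta_j'$ from $\rho'\mu_j$, with $\zeta_j$ and $-\zeta'_j$ maximally coupled. Set $\delta_j=1$ if $\zeta_j+\zeta'_j>0$, and $\delta_j=0$ otherwise.

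Write $D_u=D(\rho)$ and $D'_u=D(\rho')$. Since $\mu_j$ is symmetric, the triangle inequality and Pinsker's inequality give
$$\mathbb P(\delta_j=1\mid\text{past})\le \mathrm{TV}(\rho\mu_j,\mu_j)+\mathrm{TV}(\rho'\mu_j,\mu_j)\le\sqrt{D_u+D_u'}.\tag{3}$$

Almost surely, $v_u(\zeta)$ and $v_u(\zeta')$ remain positive along the walk. Hence both vectors violate the inequality $w^\top t\le s$ of the final leaf. Since $w\ge0$ and $\delta\ge(\zeta+\zeta')/2$ on the queried items, $\delta$ violates it too. Set $\delta_j=0$ for all other items. The robust policy fails at this vector, so $\sum_j\delta_j\ge\Gamma+1$ almost surely.

The quantity $\ln v_u(\zeta)$ starts at $\ln\omega$ and ends at $0$. It does not decrease at a decision node, and its conditional expected increase at a query node is $D_u$. It is integrable throughout, because $v\le1$ and $\rho\ln\rho\ge-1/e$. Summing over the visited query nodes gives $\mathbb E\sum_uD_u\le\ln(1/\omega)$. The same bound holds for $D_u'$. By (3) and the Cauchy–Schwarz inequality,
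$$\Gamma+1\le\mathbb E\sum_u\sqrt{D_u+D'_u}\le\sqrt{2N\ln(1/\omega)}.\qquad∎$$

**Corollary 1.** *Consider a DDID instance with one uncertain row and at most $p$ items per solution. If $|I|\le q$ and $z(I)<\infty$, then some rule, which may depend on the distribution, fails with probability at most $\exp\big(-(\Gamma+1)^2/(2(p+q))\big)$.*

*Proof.* Take the process that queries $I$, chooses $x\in\mathcal X'$, queries the remaining items of $x$, and checks the uncertain row. It is $\Gamma$-robust by (1), and we may take $N=p+q$. ∎

A process without decision nodes gives back the static bound. If $w\ge0$ has at most $p$ non-zero entries and $k\ge0$ is an integer, then
$$\mathbb P\Big(w^\top\xi>\max_{\delta\in\Delta^k}w^\top\delta\Big)\le\exp\Big(-\frac{(k+1)^2}{2p}\Big).\tag{4}$$
This probability is zero when $k\ge p$.

## 3 Several uncertain rows

With several rows, $\zeta$ and $\zeta'$ may violate different inequalities, and their average may be feasible. Moreover, Theorem 2 deteriorates as the number of queries grows. A second argument deals with both difficulties. We prepare it in Section 3.1, carry it out in Section 3.2, and derive an explicit rule in Section 3.3.

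### 3.1 Additional definitions and basic properties

The next assumption is made in Sections 3.1 and 3.2 only.

**Assumption 2.** There is $\kappa>0$ such that $\mathbb E|\xi_j|\ge\kappa$ for all $j$.

For instance, $\kappa=1$ for uniform signs and $\kappa=1/2$ for the uniform law on $[-1,1]$.

For a law $\nu$ on $[-1,1]$, let $\nu^+$ be its image under $t\mapsto|t|$. For $\theta\in[0,1/2]$, put
$$\nu^\theta=(1+\theta)\nu-\theta\nu^+ .$$
By symmetry, $\mu_j^\theta$ has density $1-\theta\operatorname{sgn}(t)$ with respect to $\mu_j$. It is the law of a variable equal to $-|\xi_j|$ with probability $\theta$ and to $\xi_j$ otherwise. We write $\mu^\theta$ for the product of the laws $\mu_j^\theta$.

**Observation 2.** *Let $\nu=\rho\mu_j$, where $\rho$ is a non-decreasing probability density on $[-1,1]$. Then $\nu^\theta$ is a probability measure with $\nu^\theta\le(1+\theta)\nu$, and*
$$\int\ln\rho\,d\nu^\theta\ge-\theta\ln\rho(1),\qquad \mathrm{TV}(\nu^\theta,\mu_j^\theta)\le2\ln\rho(1).$$

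*Proof.* On $(0,1]$, the measure $\nu^+$ has density $\rho(t)+\rho(-t)\le2\rho(t)$. Hence $\nu^+\le2\nu$ and $(1-\theta)\nu\le\nu^\theta\le(1+\theta)\nu$. The total mass of $\nu^\theta$ is one. Next,
$$\int\ln\rho\,d\nu^\theta=(1+\theta)D(\rho)-\theta\int\ln\rho\,d\nu^+\ge-\theta\ln\rho(1).$$
Taking images does not increase total variation, so $\mathrm{TV}(\nu^\theta,\mu_j^\theta)\le(1+2\theta)\mathrm{TV}(\nu,\mu_j)$. Finally, $\rho(1)\ge1$ and
$$\mathrm{TV}(\nu,\mu_j)=\int[1-1/\rho]^+d\nu\le1-1/\rho(1)\le\ln\rho(1).\qquad∎$$

We also need a smoothed indicator of the half-space $w^\top t\le0$. A *test function of weight $M$* for $w\in\mathbb R^n_+$ is a non-increasing Borel function $g:[-1,1]^n\to[0,1]$ with two properties:

1. $g(t)=0$ whenever $w^\top t>0$.
2. There is $y\in\mathbb R^n_+$, vanishing outside the support of $w$, such that $\sum_jy_j\le M$ and $|g(t)-g(t')|\le\sum_{j:\,t_j\ne t'_j}y_j$ for all $t,t'$.

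In particular, $g$ depends only on the coordinates in the support of $w$.

**Lemma 1.** *Let $\theta\in(0,1/2]$. Every $w\in\mathbb R^n_+$ has a test function of weight $M=3r\ln4/(\kappa\theta)$ whose mean under $\mu^\theta$ is at least $\frac12-\frac1{8r}$.*

*Proof.* Let $B$ contain each item independently with probability $\theta$, independently of $\xi$. Put $\eta_j=-|\xi_j|$ for $j\in B$ and $\eta_j=\xi_j$ otherwise. Then $\eta$ has law $\mu^\theta$, and $w^\top\eta=S-A$, where
$$S=\sum_{j\notin B}w_j\xi_j,\qquad A=\sum_{j\in B}w_j|\xi_j|.$$
Given $B$ and $A$, the variable $S$ is symmetric. Thus $S\le0$ with conditional probability at least $1/2$.

If $w$ has at most $M$ non-zero entries, let $g$ be the indicator of $w^\top t\le0$, and let $y_j=1$ on the support of $w$. The mean of $g$ is at least $1/2$.

Otherwise, by continuity, there is $a>0$ such that the numbers $y_j=\min\{1,w_j/a\}$ sum to $M$. Define
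$$g(t)=\min\big\{1,\,[-w^\top t]^+/(2a)\big\}.$$
Changing $t_j$ changes $g$ by at most $y_j$, so $g$ is a test function of weight $M$. When $S\le0$, we have $g(\eta)\ge1-e^{-A/(2a)}$. Since $w_j/a\ge y_j$ and $e^{-x/2}\le1-x/3$ on $[0,1]$,
$$\mathbb E\,e^{-A/(2a)}\le\prod_j\Big(1-\frac{\theta\kappa y_j}{3}\Big)\le e^{-\theta\kappa M/3}=4^{-r}\le\frac1{4r}.$$
Hence $\mathbb Eg(\eta)\ge\frac12\big(1-\frac1{4r}\big)$. ∎

### 3.2 Bound for the general case

The next lemma is the main step. It turns a process of large risk into an adversary that needs few deviations.

**Lemma 2.** *Let $\theta\in[0,1/2]$ and $M>0$. Suppose that every $w\ge0$ with at most $p$ non-zero entries has a test function of weight $M$ whose mean under $\mu^\theta$ is at least $\frac12-\frac1{4r}$. Then every $\Gamma$-robust process has risk*
$$\omega\le\exp\Big(-\frac{\Gamma+1-\theta N}{2^{r+2}\,rM}\Big).$$

*Proof.* Assume $\omega>0$, fix a robust policy, and put $\tau=1/(2^{r+2}rM)$. We build a deterministic path, a deterministic binary vector $\delta$, and two random vectors $\zeta$ and $\eta$. At a decision node, we follow the robust policy applied to $\delta$.

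At a query node with item $j$, let $\rho$ be the density (2) for the random history $\zeta$. Consider the number $\mathbb E\ln\rho(1)$, where the expectation is over this history.

- If $\mathbb E\ln\rho(1)\ge\tau$, we *attack* $j$ and set $\delta_j=\zeta_j=1$.
- Otherwise, we set $\delta_j=0$. Given all earlier variables, we draw $(\zeta_j,\eta_j)$ from a maximal coupling of $(\rho\mu_j)^\theta$ and $\mu_j^\theta$.

The choice between these cases involves no randomness, so the path is indeed deterministic. Let $F$ be the set of attacked items and $J$ the set of the other items queried on the path.

Given the past, $\eta_j$ always has law $\mu_j^\theta$. The variables $(\eta_j)_{j\in J}$ are therefore independent. Observation 2 gives
$$\mathbb P(\zeta_j\ne\eta_j)\le2\,\mathbb E\ln\rho(1)<2\tau\qquad(j\in J).\tag{5}$$

We first bound $|F|$ from above. Since $\rho(1)\ge1$ and $(\rho\mu_j)^\theta\le(1+\theta)\rho\mu_j$, the value $v_u(\zeta)$ stays positive almost surely and its logarithm is integrable. In particular, $\zeta$ almost surely violates an inequality of the final leaf.

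The potential $\mathbb E\ln v_u(\zeta)$ thus goes from $\ln\omega$ to $0$. It does not decrease at a decision node, and it gains at least $\tau$ at each attack. By Observation 2, it loses at most $\theta\tau$ at any other query. Hence
$$\ln(1/\omega)\ge\tau(|F|-\theta N).\tag{6}$$

It remains to show that $|F|\ge\Gamma+1$. Suppose not. Then the indicator vector of $F$ lies in $\Delta^\Gamma$, and the robust policy follows our path on this vector. The inequalities of the final leaf therefore satisfy $\sum_{j\in F}w^i_j\le s^i$ for all $i\in[r]$. As $\zeta$ equals $1$ on $F$ and violates one of them, almost surely
$$\sum_{j\in J}w^i_j\zeta_j>0\quad\text{for some }i\in[r].$$

Let $g_i$ be the test function that the hypothesis provides for the restriction of $w^i$ to $J$, and let $G=\prod_ig_i$. Then $G(\zeta)=0$ almost surely. Harris' inequality gives
$$\mathbb EG(\eta)\ge2^{-r}\Big(1-\frac1{2r}\Big)^r\ge2^{-r-1}.$$
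However, the second property of test functions and (5) give
$$\mathbb E|G(\eta)-G(\zeta)|\le\sum_{i\in[r]}\mathbb E|g_i(\eta)-g_i(\zeta)|<2\tau rM=2^{-r-1}.$$
This is a contradiction. So $|F|\ge\Gamma+1$, and (6) proves the lemma. ∎

From now on, let $C_r=100\,r^3\,2^r$.

**Theorem 3.** *Under Assumption 2, every $\Gamma$-robust process has risk*
$$\omega\le\exp\Big(-\frac{\kappa}{C_r}\max\Big\{\frac{(\Gamma+1)^2}{N},\ \frac{\Gamma+1}{\sqrt p}\Big\}\Big).$$

*Proof.* By Observation 1, we may assume $\Gamma<N$. For the first term, take $\theta=(\Gamma+1)/(2N)\le1/2$. Lemmas 1 and 2 give
$$\ln(1/\omega)\ge\frac{\kappa(\Gamma+1)^2}{48\ln4\cdot r^22^rN}.$$

For the second term, apply Lemma 1 with $\theta_0=1/(6r\sqrt p)$, so that $M=18\ln4\cdot r^2\sqrt p/\kappa$. The density $\rho=1-\theta_0\operatorname{sgn}$ satisfies $D(\rho)\le\int\rho(\rho-1)\,d\mu_j\le\theta_0^2$. Relative entropy is additive over products. By Pinsker's inequality, the marginals of $\mu^{\theta_0}$ and $\mu^0$ on at most $p$ coordinates are thus at distance at most $\theta_0\sqrt{p/2}\le1/(8r)$.

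Consequently, if $w$ has at most $p$ non-zero entries, its test function has mean at least $\frac12-\frac1{4r}$ under $\mu^0$. Lemma 2 with $\theta=0$ gives
$$\ln(1/\omega)\ge\frac{\kappa(\Gamma+1)}{72\ln4\cdot r^32^r\sqrt p}.$$
Both bounds now follow from $72\ln4<100$. ∎

### 3.3 A re-optimization rule for one round of queries

We return to DDID and drop Assumption 2. Split the budget as $\Gamma=\hat\Gamma+\bar\Gamma$, with non-negative integers $\hat\Gamma$ and $\bar\Gamma$. The *re-optimization rule* has two steps.

1. Observe $(\xi_j)_{j\in I}$ and fix the coefficients of these items at their true values.
2. Return an optimal solution of the static robust problem with budget $\bar\Gamma$ on the other items.

An infeasible static problem counts as a failure. Unlike in the example of Section 1, the remaining budget $\bar\Gamma$ is fixed beforehand and is not reduced by the observations. For fixed $r$, the second step reduces to polynomially many deterministic problems [1, 4].

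**Theorem 4.** *Consider a DDID instance with at most $r$ uncertain rows and at most $p$ items per solution. Let $|I|\le q$ and $z(I)<\infty$. Under Assumption 1 alone, the re-optimization rule fails with probability at most*
$$\exp\Big(-\frac1{C_r}\max\Big\{\frac{(\hat\Gamma+1)^2}{q},\ \frac{\hat\Gamma+1}{\sqrt p}\Big\}\Big)+r\exp\Big(-\frac{(\bar\Gamma+1)^2}{2p}\Big).$$
*The first term is omitted if $\hat\Gamma\ge q$, and the second if $\bar\Gamma\ge p$.*

*Proof.* Let $\beta_i(x)=\max_{\delta\in\Delta^{\bar\Gamma}}\sum_{j\notin I}\delta_j\hat a_{ij}x_j$. Say that $x\in\mathcal X'$ is *protected* at $t\in[-1,1]^I$ if every uncertain row $i$ satisfies
$$\sum_{j\in I}\hat a_{ij}x_jt_j\le b_i-\sum_{j\in[n]}\bar a_{ij}x_j-\beta_i(x).\tag{7}$$
If some solution is protected at $\xi_I$, then the static problem has value at most $z(I)$, and the solution returned is protected as well.

By (1), every $\gamma\in\{0,1\}^I$ with at most $\hat\Gamma$ ones has a protected solution. Indeed, at least $\bar\Gamma$ deviations remain available outside $I$. If $\hat\Gamma\ge q$, a solution protected at the all-ones vector is protected everywhere.

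Suppose now that $\hat\Gamma<q$. By symmetry, we can write $\xi_j=R_j\sigma_j$, where $R_j=|\xi_j|$ and the $\sigma_j$ are independent uniform signs, independent of $R$. Condition on $R$. Consider the process that queries $(\sigma_j)_{j\in I}$, chooses $x\in\mathcal X'$, and checks (7) at $t_j=R_j\sigma_j$.

This process is $\hat\Gamma$-robust, because $R_j\gamma_j\le\gamma_j$. Its risk is the conditional probability that no solution is protected at $\xi_I$. Theorem 3, with $\kappa=1$ and $N=q$, bounds this probability by the first term. The bound does not depend on $R$, so it also holds unconditionally.

Finally, condition on $\xi_I$ and suppose that the returned solution $x$ is protected. It can violate row $i$ only if $\sum_{j\notin I}\hat a_{ij}x_j\xi_j>\beta_i(x)$. The unobserved perturbations are independent of $\xi_I$, so (4) and a union bound give the second term. ∎

## 4 Tightness of the bounds

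Throughout this section, the parameters are as in Theorem 1. The lower bounds use zero costs, cardinality constraints and perturbations that are uniform signs. We use that, for $x\ge1$, we have $\lfloor x\rfloor\ge x/2$ and the largest odd integer not exceeding $x$ is at least $x/3$.

**Observation 3.** *Let $s$ be odd and let $S$ be a sum of $s$ independent uniform signs. For an integer $k\ge1$, put $b=2\lfloor\sqrt s/(4k)\rfloor$. Then $b+1\ge\sqrt s/(4k)$ and $\mathbb P(S\le b)\le\frac12+\frac1{4k}$.*

*Proof.* The first claim is immediate. For the second, $\mathbb P(S\le0)=1/2$, and $S$ takes $b/2$ values in $[1,b]$. Each has probability at most $\binom{s}{\lfloor s/2\rfloor}2^{-s}\le1/\sqrt s$. ∎

The first lower bound is the familiar static one, included for completeness.

**Proposition 1.** $\Gamma^*\ge\max\{1,T_1/14\}$.

*Proof.* Let $K=\min\{p,\lfloor\ln(1/\varepsilon)/2\rfloor\}$. Then $K\ge1$ and $K\ge\min\{p,\ln(1/\varepsilon)\}/4$. Let $s$ be the largest odd integer not exceeding $p/K$, and take $b$ from Observation 3 with $k=1$.

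For $\Gamma<K(b+1)$, consider a single solution consisting of $K$ groups of $s$ items, with the constraint $\sum_j\delta_jx_j\le\Gamma$. Then $z(\emptyset)=0$. The constraint is violated if the perturbations of every group sum to at least $b+1$. This has probability at least $4^{-K}\ge\varepsilon^{\ln2}>\varepsilon$. Hence
$$\Gamma^*\ge K(b+1)\ge\frac{K\sqrt s}{4}\ge\frac14\sqrt{Kp/3}\ge\frac{T_1}{14},$$
and $K(b+1)\ge1$. ∎

**Proposition 2.** $\Gamma^*\ge T_2/(56r^3)$.

*Proof.* If $q<r$, then $T_2<r$ and the claim follows from $\Gamma^*\ge1$. Otherwise, let $K=\min\{\lfloor L/4\rfloor,\lfloor q/r\rfloor\}$. Since $L>4$, we have $K\ge1$ and $K\ge\min\{L,q\}/(8r)$. The number $\min\{p,q/K\}/r$ is at least $1$. Let $s$ be the largest odd integer not exceeding it, and take $b$ from Observation 3 with $k=r$.

Take $K$ disjoint blocks, each made of $r$ groups of $s$ items. The solutions are the blocks, which have $rs\le p$ items. All $Krs\le q$ items are queried. Constraint $i$ requires the sum of the $\delta_j$ over the $i$-th group of the chosen block to be at most $b$. If $\Gamma<K(b+1)$, some block has at most $b$ deviations, so $z(I)=0$.

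Under random signs, each block is feasible independently with probability
$$\pi\le2^{-r}\Big(1+\frac1{2r}\Big)^r\le\min\Big\{\frac34,\ \sqrt e\,2^{-r}\Big\}.$$
We have $1-\pi\ge e^{-2\pi}$ on $[0,3/4]$, and $K\le L/4$. The probability that no block is feasible is therefore at least
$$\exp(-2\sqrt e\,K2^{-r})\ge\varepsilon^{\sqrt e/2}>\varepsilon.$$
In that event every rule fails. Hence
$$\Gamma^*\ge K(b+1)\ge\frac{K\sqrt s}{4r}\ge\frac{\min\{K\sqrt p,\sqrt{Kq}\}}{4r\sqrt{3r}}\ge\frac{T_2}{32\sqrt3\,r^{5/2}}\ge\frac{T_2}{56r^3}.\qquad∎$$

*Proof of Theorem 1.* Propositions 1 and 2 give $T_1+T_2\le70r^3\Gamma^*$. For the upper bound, let $\Lambda=C_r\ln(2/\varepsilon)$ and
$$\hat\Gamma=\big\lfloor\min\{q,\sqrt{\Lambda q},\Lambda\sqrt p\}\big\rfloor,\qquad\bar\Gamma=\big\lfloor\min\{p,\sqrt{2p\ln(2r/\varepsilon)}\}\big\rfloor.$$
Each term in Theorem 4 is then omitted or at most $\varepsilon/2$, so $\hat\Gamma+\bar\Gamma$ is $\varepsilon$-safe. Since $\varepsilon\le1/8$, we have $\Lambda\le134r^3L$ and $\ln(2r/\varepsilon)\le2r\ln(1/\varepsilon)$. Thus $\hat\Gamma\le134r^3T_2$ and $\bar\Gamma\le2\sqrt r\,T_1$. ∎

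**Corollary 2.** *Theorem 1 remains true if $\Delta^\Gamma$ is replaced by $\{\delta\in[0,1]^n\mid\sum_j\delta_j\le\Gamma\}$, with $\Gamma$ integer.*

*Proof.* The replacement can only increase $z(I)$, so the upper bound persists. The proof of Proposition 1 is unchanged. In Proposition 2, use the right-hand side $b+1-1/K$. For $\Gamma\le K(b+1)-1$, some block has total deviation at most this number, so $z(I)=0$. Sums of signs are integers, so the failure probability is the same as before. ∎

## 5 Conclusion

Under independent symmetric perturbations and non-negative deviations, the value of a robust problem with information discovery keeps a probabilistic meaning. Deducting the observed deviations from the budget can destroy the guarantee, while re-optimizing with a fixed remaining budget provides one. For one round of queries, we determined the necessary budget up to a factor polynomial in the number of uncertain rows. For one row, the Bertsimas–Sim bound extends to any finite tree of decisions and queries.

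Three questions remain open. We do not know whether Theorem 3 holds without the factor $\kappa$ when queries and decisions alternate. The multistage policies come from dynamic programming and depend on the distribution, so an efficient distribution-free rule would be valuable there. Finally, we did not optimize the constants or the powers of $r$ in Theorem 1, and sharper values would be needed to use it for choosing budgets in practice.
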